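# Limits of continuous finite-dimensional control of discrete-time fractional-order systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the guarantees known for finite-dimensional control of linear fractional-order systems can be extended when the controller may be nonlinear and time-varying, but must be continuous. For every order in $(0,1)$ and every $p>1$, we construct a four-state system with additive disturbance and a nonlinearity of growth exponent $p$. A controller with infinite memory stabilizes it globally and robustly. Yet under any continuous finite-dimensional controller, an arbitrarily small and exponentially vanishing disturbance makes some trajectory diverge. The least dimension that handles initial conditions and disturbances of size $R$ is of order $\log R$, whereas for $p=1$ a fixed window works globally. For a scalar linear system of order in $(0,1)$, we also show that no such controller tracks all references bounded by one with zero offset, whatever its class-$\mathcal K$ disturbance gain. For explicit Hölder gains, the least dimension that gives offset $d$ is of order $\log(1/d)$. The lower bounds rest on Gromov's waist inequality and the Borsuk–Ulam theorem.

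## 1 Introduction

A fractional-order difference weighs the entire past of a signal with coefficients that decay as a power of the lag [11]. A discrete-time fractional-order system (FOS) therefore has infinite memory, while an implementable controller has finitely many states. In this paper, we study what is necessarily lost because of this mismatch.

The usual design truncates the fractional difference [6]. Sopasakis and Sarimveis [13] treat the neglected tail as a disturbance in a predictive controller. For linear FOSs satisfying a small-gain condition, Alessandretti, Pequito, Pappas and Aguiar [1] state two guarantees for a finite window: global convergence to a disturbance-dependent bound, and tracking up to an additional offset $d>0$. Their factorial estimate of $d$ uses the inequality $|c_j^a|\le a^j/j!$ for the coefficients in (1) below. That inequality is false: for $a=1/2$ and $j=3$ it reads $1/16\le1/48$. The recent work [14] uses the correct polynomial tail to obtain finite-horizon safety certificates for globally Lipschitz nonlinear FOSs.

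The closest lower bounds we know concern forecasting. Song [12] shows that linear predictors of fractional noise need $\Theta(\log^2(1/\varepsilon))$ states for accuracy $\varepsilon$, and treats nonlinear predictors under contraction and derivative bounds. For integer-order plants, fast growth can prevent global output feedback [9] and adaptive stabilization [5], but the cause there is not the controller dimension. The work [2] rules out exact regulation by smooth finite-dimensional controllers under unstructured model uncertainty.

In this work, the model is known and the current state is measured exactly. The only restrictions on the controller are finite dimension and continuity. We show that the global guarantee of [1] does not extend to the class of nonlinear FOSs with any given superlinear power growth, even when infinite memory solves the problem. We also show that its tracking offset cannot be removed. For the semiglobal problem, and for tracking with Hölder gains, we determine the necessary dimension up to constant factors.

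The use of the Borsuk–Ulam theorem against continuous encodings is due to DeVore, Howard and Micchelli [3]. A feedback controller, however, can relearn from later measurements what it has forgotten. To obtain logarithmic bounds, we compare what it must forget, measured by Gromov's waist inequality [4,7], with what it can relearn while its error stays small. The latter count is in the spirit of data-rate arguments [10]. The matching controllers use repeated integral action and, for tracking, a clipping rule modeled on Lepski's method [8].

Section 2 defines the systems and objectives. Section 3 states the results, and Section 4 evaluates some of the constants. The Appendix contains the proofs.

**Notation:** For vectors, $\|\cdot\|$ is the maximum norm and $\|\cdot\|_1$ is the sum norm. For sequences, $\|w\|_\infty=\sup_k\|w(k)\|$, and $*$ denotes convolution. A function $\gamma:\mathbb R^+\to\mathbb R^+$ is of class $\mathcal K$ if it is continuous, strictly increasing and zero at zero. We write $\operatorname{sat}_r(s)=\max(-r,\min(r,s))$ and $\operatorname{sat}=\operatorname{sat}_1$. A fiber of a map is the preimage of a point. Throughout, $a\in(0,1)$ and
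$$C_a=10-\ln\sin(\pi a).$$

## 2 Control problem formulation

### 2.1 Discrete-time fractional-order systems

Signals vanish at negative times unless stated otherwise. The Grünwald–Letnikov difference of order $\alpha\ge0$ is
$$\Delta^\alpha z(k)=\sum_{j\ge0}c_j^\alpha z(k-j),\qquad c_j^\alpha=(-1)^j\binom{\alpha}{j}.\tag{1}$$
For $j\ge1$ the coefficients $c_j^a$ are negative, with $|c_1^a|=a$ and $\sum_{j\ge1}|c_j^a|=1$.

We consider two plants. The first is the scalar linear FOS
$$\Delta^a x(k+1)=u(k)+w(k).\tag{2}$$
The second has a state $x\in\mathbb R^4$, a scalar input, a disturbance $w\in\mathbb R^2$ and an exponent $p\ge1$:
$$\begin{aligned}
\Delta^a x_1(k+1)&=-a x_1(k)+x_3(k)\operatorname{sat}(x_4(k))+w_1(k),\\
x_2(k+1)&=u(k),\\
x_3(k+1)&=\tfrac12x_3(k)+|x_1(k)-x_2(k)|^p,\\
x_4(k+1)&=w_2(k).
\end{aligned}\tag{3}$$
In (3), the actuator $x_2$ has to follow the stable fractional mode $x_1$. Their mismatch feeds $x_3$, which sets how strongly the disturbance can excite that mode.

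### 2.2 Control objectives

The following objectives are those of [1], specialized to these plants.

**Problem 1 (Convergence).** Find a controller for (3), measuring $\eta(k)=x(k)$, such that
$$\|x(k)\|\le\beta(\|x(0)\|,k)+\gamma(\|w\|_\infty)\tag{4}$$
for all initial conditions, all bounded disturbances and all $k\ge0$. Here $\gamma$ is of class $\mathcal K$, and $\beta(r,k)\to0$ as $k\to\infty$ for every $r$.

**Problem 2 (Tracking).** Find a controller for (2), measuring $\eta(k)=(x(k),x_r(k+1))$, such that $e=x-x_r$ satisfies
$$|e(k)|\le\beta(|e(0)|,k)+\gamma(\|w\|_\infty)+d\tag{5}$$
for all initial conditions, all bounded disturbances, all references with $x_r(0)=0$ and $\|x_r\|_\infty\le1$, and all $k\ge0$. The functions $\beta,\gamma$ are as above, and $d\ge0$ is the *offset*.

**Definition 1 (Continuous controller of dimension $N$).** This is a law
$$\xi(k+1)=F_k(\xi(k),\eta(k)),\qquad u(k)=\kappa_k(\xi(k),\eta(k)),\qquad \xi(0)=0\in\mathbb R^N,$$
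where every $F_k$ and $\kappa_k$ is continuous. The dependence on $k$ is arbitrary.

Any continuous function of a finite window of measurements and inputs is of this form. In [1], references come from a truncated model, which for (2) is
$$\sum_{j=0}^v c_j^a x_r(k+1-j)=u_r(k).$$
This model generates every reference of Problem 2 with $|u_r|\le2$. Hence the tracking law of [1], together with its exogenous system, is covered by Definition 1 with $N=O(v)$.

## 3 Main contribution

Both plants contain a scalar equation $\Delta^a z(k+1)=f(k)+\omega(k)$ in which $f(k)$ is known at time $k$. For (2), take $(z,f,\omega)=(x,u,w)$. For (3), take
$$(z,f,\omega)=\big(x_1,\ -ax_1+x_3\operatorname{sat}(x_4),\ w_1\big).$$
The equation can be rewritten as
$$z(k+1)=y(k)+f(k)+\omega(k),\qquad y(k):=\sum_{j\ge1}|c_j^a|\,z(k+1-j).\tag{6}$$
The memory term $y(k)$ depends on the whole past.

**Theorem 1 (Infinite memory is necessary).** *Consider (3) with $a\in(0,1)$ and $p>1$, and let $\vartheta=1-1/p$.*

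*(i) The infinite-memory law $u(k)=y(k)+f(k)$ solves Problem 1.*

*(ii) Take any continuous controller of dimension $N$ and any initial condition with $x_3(0)=R>0$, where*
$$\ln R>40\,C_a(N+3)/\vartheta^2.\tag{7}$$
*Then there is a disturbance with $\|w\|_\infty\le R^{-\vartheta/2}$, converging to zero exponentially, for which $x_3(k)\to\infty$.*

Since $R$ can be arbitrarily large, part (ii) also defeats a controller designed for a known, arbitrarily small disturbance bound. The obstruction is invisible in truncated models, for which the law in (i) uses only a finite window.

We next describe what finitely many states can achieve. The signal
$$\zeta(k):=z(k+1)-f(k)=y(k)+\omega(k)$$
becomes known at time $k+1$. For integers $K\ge2$ and $m\ge1$, define the predictor
$$\hat y_m(k)=\sum_{j=1}^{Km}\big(c_j^m-c_j^{a+m}\big)z(k+1-j)-\sum_{j=1}^m c_j^m\,\zeta(k-j).\tag{8}$$
It results from differencing (6) $m$ times before truncating. It needs at most $(K+1)m$ stored values of $z$ and $f$.

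**Theorem 2 (Semiglobal convergence).** *Consider (3) with $a\in(0,1)$ and $p\ge1$. Let $K=\lceil6\cdot8^{p-1}/a\rceil$ and $m\ge1$. The continuous finite-window law $u=\hat y_m+f$ satisfies an estimate of the form (4) whenever $\|x(0)\|\le2^m$ and $\|w\|_\infty\le2^m$. If $p=1$, these two restrictions are unnecessary.*

Theorems 1 and 2, the latter with $m=\lceil\log_2R\rceil$, immediately give the following.

**Corollary 1 (Growth threshold and dimension).** *For (3) with $a\in(0,1)$ and $p\ge1$, Problem 1 has a continuous finite-dimensional solution if and only if $p=1$. For $p>1$ and $R\ge2$, let $N(R)$ be the least dimension of a continuous controller that achieves (4) for $\|x(0)\|,\|w\|_\infty\le R$. Then, with $K$ from Theorem 2,*
$$\frac{\vartheta^2}{40C_a}\ln R-3\ \le\ N(R)\ \le\ (K+1)\lceil\log_2R\rceil .$$

The same loss of information limits tracking for the linear plant.

**Theorem 3 (The offset is unavoidable).** *Let $a\in(0,1)$. Suppose that a continuous controller of dimension $N$ solves Problem 2 with gain $\gamma$ and offset $d$.*

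*(i) The offset is at least a positive number that depends only on $a$, $N$ and $\gamma$.*

*(ii) If $d+\gamma(d)\le\exp(-2C_a)$, then*
$$N+1\ \ge\ \frac{\ln^2\big(d+\gamma(d)\big)}{8\,C_a\ln(1/d)}.\tag{9}$$

Consequently, offsets that decay factorially in $N$ would force $\gamma(d)\ge d^{\,o(1)}$. For a linear gain, the slope would have to be at least $d^{-1+o(1)}$.

For Hölder gains, (9) has the right order. Define
$$\tilde y_1=\hat y_1,\qquad \tilde y_j=\tilde y_{j-1}+\operatorname{sat}_{4K^{1-j}}\big(\hat y_j-\tilde y_{j-1}\big),\quad j\ge2.\tag{10}$$

**Theorem 4 (Tracking with a Hölder gain).** *Let $a,\theta\in(0,1)$, and fix an integer $K\ge\max(16,2^{\theta/(1-\theta)})$. For every $m\ge1$, the law $u(k)=x_r(k+1)-\tilde y_m(k)$ is a continuous controller of dimension at most $(K+1)m$. It solves Problem 2 with*
$$d=3K^{-m},\qquad\gamma(b)=8K(b^\theta+b).$$

This gain does not depend on $m$. For this gain, Theorems 3 and 4 show that the least dimension giving offset $d$ is $\Theta(\log(1/d))$ as $d\to0$.

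Continuity cannot be dropped from the lower bounds. The set of finite measurement records has the cardinality of $\mathbb R$, so one discontinuously updated state can implement any causal law.

The disturbance $\omega$ also plays an essential role in the proofs. For $\varepsilon\in(0,1)$, let
$$\sigma(k)=\sum_{i\ge0}\varepsilon^i\sum_{j\ge1}|c^a_{i+j}|\,z(k+1-j).$$
Then $|\sigma(k)-y(k)|\le\varepsilon\|z\|_\infty/(1-\varepsilon)$, and
$$\sigma(k+1)=\frac{\sigma(k)-y(k)}{\varepsilon}+z(k+1)\sum_{i\ge0}\varepsilon^i|c^a_{i+1}|.$$
If $\omega=0$, then $y(k)=\zeta(k)$ is measured. One linear recursion then predicts the memory term as accurately as desired, so a dimension count that ignores disturbances cannot prove (9).

## 4 Numerical example

Let $a=1/2$. The values in this section come from closed-form expressions, not from simulation. By (11) below, truncating at lag $v\ge m$ after $m$ differences leaves the tail
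$$\tau(v,m)=\sum_{j>v}|c_j^{m+1/2}|=4^{-v}\binom{2v-2m}{v-m}\binom{2m}{m}\Big/\binom vm .$$
The price is a factor $2^m$ on the disturbance. For $v=20$:

| $m$ | 0 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| $\tau(20,m)$ | $1.25\cdot10^{-1}$ | $3.21\cdot10^{-3}$ | $2.61\cdot10^{-4}$ | $7.90\cdot10^{-6}$ | $2.51\cdot10^{-7}$ |
| $2^m$ | 1 | 2 | 4 | 16 | 256 |

For $p=2$, Corollary 1 gives
$$\frac{\ln R}{1600}-3\le N(R)\le97\lceil\log_2R\rceil .$$
Thus 970 states suffice for $R=1024$. The constants have not been optimized, and the lower bound is informative only for very large $R$.

## 5 Conclusions

For the FOS (3), continuous finite-dimensional feedback achieves global convergence at linear growth and at no larger exponent, although infinite memory always suffices. For the linear FOS (2), such feedback always leaves a tracking offset. Finite windows attain the optimal logarithmic dimension, up to constant factors, for semiglobal convergence and for tracking with the gains of Theorem 4.

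The results do not settle growth rates between linear and every superlinear power. They also do not decide whether a fixed dimension can give arbitrarily small positive offsets when the gain may deteriorate without restriction as $d\to0$.

## A Appendix

The proofs use four lemmas.

**Lemma 1.** *With the convention $\omega(-1):=z(0)$, the predictor (8) satisfies*
$$\zeta(k)-\hat y_m(k)=\Delta^m\omega(k)-\sum_{j>Km}c_j^{a+m}z(k+1-j),\qquad\sum_{j>Km}|c_j^{a+m}|\le K^{-m}.$$

*Proof.* With this convention, $\zeta=y+\omega$ at all integer times. Since $y(k)=z(k+1)-\Delta^az(k+1)$,
$$\Delta^m\zeta(k)=\Delta^m\omega(k)+\sum_{j\ge1}(c_j^m-c_j^{a+m})z(k+1-j).$$
The identity follows because $c_j^m=0$ for $j>m$.

Let $\mu$ be the probability measure on $(0,1)$ with density $\pi^{-1}\sin(\pi a)\,t^{-a}(1-t)^{a-1}$. Euler's beta integral and the reflection formula give, for integers $j>m\ge0$ and $v\ge m$,
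$$|c_j^{a+m}|=\int t^{j-m-1}(1-t)^{m+1}d\mu,\qquad\sum_{j>v}|c_j^{a+m}|=\int t^{v-m}(1-t)^m d\mu.\tag{11}$$
For $m\ge1$, the last integrand is largest at $1-t=m/v$, where it is at most $(m/v)^m$. Take $v=Km$. ∎

**Lemma 2.** *Let $H_M=\big[\,|c^a_{i+j-1}|\,\big]_{i,j=1}^M$ and $L=400/\sin(\pi a)$. Then $\|H_Mh\|\ge L^{-M}\|h\|$ for all $h\in\mathbb R^M$.*

*Proof.* Put $V(t)=\sum_jh_jt^{j-1}$. By (11) with $m=0$,
$$h^\top H_Mh=\int V(t)^2(1-t)\,d\mu\ge\frac{\sin\pi a}{\pi}\int_0^{1/2}V(t)^2dt .$$
The orthonormal Legendre polynomial of degree $n$ on $[0,1/2]$ is, up to sign,
$$\sqrt{4n+2}\,\sum_{l=0}^n\binom nl\binom{n+l}{l}(-2t)^l.$$
Since $\binom{n+l}l\le2^{n+l}$, the absolute values of its coefficients sum to at most $\sqrt{4n+2}\,10^n$. Expanding $V$ in these polynomials and applying the Cauchy–Schwarz inequality gives
$$\|h\|_1^2\le2M^2\,100^{M-1}\int_0^{1/2}V^2dt.$$
As $M^2\le4^M$, we obtain $L^{-M}\|h\|_1^2\le h^\top H_Mh\le\|h\|_1\|H_Mh\|$. The claim follows from $\|h\|\le\|h\|_1$. ∎

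We use Gromov's Gaussian waist inequality [4], as stated in [7, Theorem 1.1]. Let $\mathcal G_M$ be the standard Gaussian measure on $\mathbb R^M$, and let $B^M$ be the Euclidean unit ball.

*If $1\le n\le M$, every continuous map $\mathbb R^M\to\mathbb R^n$ has a fiber $Z$ such that $\mathcal G_M(Z+\varepsilon B^M)\ge\mathcal G_n(\varepsilon B^n)$ for all $\varepsilon>0$.*

We transport it to the cube, as in [7].

**Lemma 3.** *Let $1\le n\le M$ and $0<\varepsilon\le1$, and let $S:[-1,1]^M\to\mathbb R^n$ be continuous. If every fiber of $S$ can be covered by at most $Q$ sets of diameter at most $\varepsilon$ in the maximum norm, then $Q\ge4^{-M^2}\varepsilon^{\,n-M}$.*

*Proof.* Let $\psi$ apply $2\Phi-1$ to each coordinate, where $\Phi$ is the standard normal distribution function. This map is 1-Lipschitz and sends $\mathcal G_M$ to the uniform probability measure on the cube.

Apply the waist inequality to $S\circ\psi$. The set $\psi(Z+\varepsilon B^M)$ is covered by at most $Q$ cubes of side $3\varepsilon$. Hence
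$$Q\,(3\varepsilon/2)^M\ge\mathcal G_n(\varepsilon B^n)\ge(0.48\,\varepsilon/\sqrt n)^n .$$
The last step uses the inscribed cube and the fact that the normal density exceeds $0.24$ on $[-1,1]$. Thus $Q\ge(4\sqrt M)^{-M}\varepsilon^{n-M}$, and $4\sqrt M\le4^M$. ∎

In the next lemma, $h$ stands for a recent history and $S(h)$ for what the controller retains. The vector $g(h)$ is the effect of that history on the next $M$ steps, and $q$ is its noisy observation.

**Lemma 4.** *Let $M,n\ge1$ be integers, let $0<b\le\min(A,E)$, and let $S:[-1,1]^M\to\mathbb R^n$ be continuous. Let $g:[-1,1]^M\to\mathbb R^M$ satisfy $\|g(h)-AH_Mh-g^0\|\le b$ for a fixed $g^0$. Suppose that some functions $P_1,\dots,P_M$ satisfy*
$$|q_i-P_i(S(h),q_1,\dots,q_{i-1})|\le E\tag{12}$$
*for all $i$, all $h$, and all $q$ with $\|q-g(h)\|\le b$. Then*
$$M\ln(A/E)\le n\ln(A/b)+C_aM^2.\tag{13}$$

*Proof.* Put $\varepsilon=4bL^M/A$, and note that $\ln(32L)\le C_a$. If $n>M$ or $\varepsilon>1$, then (13) follows from $A/E\le A/b$ and $A/b\ge1$. Assume otherwise.

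Round $g(h)$ to a nearest point $q(h)$ of $(2b\mathbb Z)^M$. On a fixed fiber of $S$, once $q_1,\dots,q_{i-1}$ are given, (12) leaves at most $E/b+1\le2E/b$ values for $q_i$. Hence $q(h)$ takes at most $(2E/b)^M$ values on that fiber.

If $q(h)=q(h')$, then $A\|H_M(h-h')\|\le4b$, so $\|h-h'\|\le\varepsilon$ by Lemma 2. Lemma 3 now gives
$$(2E/b)^M\ge4^{-M^2}\varepsilon^{n-M}\ge(16L)^{-M^2}(A/b)^{M-n}.$$
Taking logarithms proves (13). ∎

We also use a standard comparison principle. Suppose that nonnegative sequences satisfy $s\le\alpha*s+c+\nu$, where $c\ge0$ is constant, $\alpha(0)=0$ and $\sum_j\alpha(j)<1$. Iteration gives
$$s\le\frac{c}{1-\sum_j\alpha(j)}+\Big(\sum_{i\ge0}\alpha^{*i}\Big)*\nu .\tag{14}$$
The convolution of a summable sequence with a sequence tending to zero also tends to zero. In particular, so does the last term if $\nu(k)\to0$.

Finally, for a time $T$, write
$$g_i=\sum_{j\ge1}|c^a_{i+j-1}|\,z(T+1-j),\qquad i=1,\dots,M.\tag{15}$$
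If we choose $\omega(T+i-1)=q_i-g_i$, then (6) becomes
$$z(T+i)=q_i+\sum_{l=1}^{i-1}|c_l^a|\,z(T+i-l)+f(T+i-1).\tag{16}$$
The memory sum in (16) contains no sample from time $T$ or earlier.

### A.1 Proof of Theorem 1

Put $e=x_1-x_2$ and $s=x_3\operatorname{sat}(x_4)$. The first equation of (3) is
$$x_1(k+1)=\sum_{j\ge2}|c_j^a|\,x_1(k+1-j)+s(k)+w_1(k).\tag{17}$$
Its coefficients sum to $1-a$. Therefore its unforced solution $\chi$ with $\chi(0)=1$ is nonnegative and sums to $1/a$. With $r=\|x(0)\|$,
$$|x_1(k)|\le r\chi(k)+\frac{\|w\|_\infty}{a}+\sum_{j\ge1}\chi(j-1)|x_3(k-j)|,\tag{18}$$
$$|x_3(k)|\le2^{-k}r+\sum_{j\ge1}2^{1-j}|e(k-j)|^p.\tag{19}$$

#### A.1.1 Convergence with infinite memory

Under $u=y+f$, we have $e(k+1)=w_1(k)$. By (19),
$$|x_3(k)|\le2^{-k}\big(r+2(2r)^p\big)+2\|w\|_\infty^p.$$
Substitute this in (18), and use $x_2=x_1-e$ and $x_4(k+1)=w_2(k)$. This proves (4), with $\gamma(b)$ a constant multiple of $b+b^p$.

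#### A.1.2 Doubling the state

Fix the controller and let $M=\lceil4(N+3)/\vartheta\rceil$. Since $M\le5(N+3)/\vartheta$, condition (7) implies
$$\ln R>8C_aM/\vartheta.\tag{20}$$
Consider any closed-loop trajectory up to a time $k_0$ with $\rho:=x_3(k_0)\ge R$. We show that a continuation of the disturbance bounded by $\rho^{-\vartheta/2}$ gives $x_3>2\rho$ within $2M+2$ steps. Set
$$b=\rho^{-\vartheta/2},\qquad A=2^{-M-1}b\rho,\qquad E=(2\rho)^{1/p},\qquad T=k_0+M+1 .$$
Then $b\le1\le E$, and $b\le A$ by (20).

*Creating the history.* Take $w_1(k)=0$ for $k_0\le k<T$. Let $\bar x_1$ be the continuation of (17) with $s(k)=0$ for $k>k_0$. For $h\in[-1,1]^M$, we impose
$$x_1(T+1-j)=\bar x_1(T+1-j)+Ah_j,\qquad j=1,\dots,M.\tag{21}$$
By (17), this determines $s(k_0+1),\dots,s(k_0+M)$ as linear functions of $h$, each bounded by $2A$.

At these times $x_3(k)\ge2^{-M}\rho$, whatever the input, and $x_3(k)$ does not depend on $w_2(k-1)$. We may therefore choose successively $w_2(k-1)=s(k)/x_3(k)$. These values are bounded by $b\le1$, so the saturation is inactive and (21) holds. Set $w_2(k)=0$ for $k\ge T-1$.

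Every operation above is continuous in $h$. Thus
$$S(h)=\big(\xi(T),x_1(T),x_2(T),x_3(T)\big)\in\mathbb R^{N+3}$$
is continuous, and $x_4(T)=0$. By (21), the vector (15) is $g(h)=AH_Mh+g^0$, with $g^0$ independent of $h$.

*Masking its effect.* Given $q$ with $\|q-g(h)\|\le b$, take $w_1(T+i-1)=q_i-g_i(h)$ for $i=1,\dots,M$, and $w_1=0$ afterwards. By (16) and induction, $x$, $\xi$ and $u$ at time $T+i-1$ are functions of $S(h),q_1,\dots,q_{i-1}$. Since $x_2(T+i)=u(T+i-1)$, there are functions $P_i$ with
$$e(T+i)=q_i-P_i(S(h),q_1,\dots,q_{i-1}).$$

Suppose that $|e(T+i)|\le E$ for all such $h$, $q$ and $i$. Then Lemma 4 applies with $n=N+3\le\vartheta M/4$. We have
$$\ln(A/b)\le\ln\rho,\qquad \ln(A/E)\ge\tfrac\vartheta2\ln\rho-(M+2)\ln2.$$
Hence (13) gives
$$\tfrac\vartheta4M\ln\rho\le C_aM^2+M(M+2)\ln2\le2C_aM^2,$$
contradicting (20). Some choice therefore gives $|e(T+i)|>E$. For that choice, $x_3(T+i+1)>2\rho$, where $T+i+1\le k_0+2M+2$.

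#### A.1.3 Divergence

Start at $k_0=0$ and repeat the construction from the end of each stage. Stage $l=0,1,\dots$ starts with $x_3\ge2^lR$ and lasts at most $2M+2$ steps. During that stage,
$$\|w(k)\|\le(2^lR)^{-\vartheta/2},\qquad x_3(k)\ge2^{\,l-2M-2}R.$$
The concatenated disturbance proves (ii). ∎

### A.2 Proof of Theorem 2

Let $Y=2\cdot4^m\le8^m$. The choice of $K$ gives
$$K^{-m}\le aY^{1-p}/6.\tag{22}$$
Here $e(k+1)=\zeta(k)-\hat y_m(k)$, where again $e=x_1-x_2$.

#### A.2.1 Boundedness

Suppose that $\|x(0)\|,\|w\|_\infty\le2^m$. We claim that
$$|e(k)|\le Y,\qquad|x_3(k)|\le2Y^p,\qquad|x_1(k)|\le3Y^p/a$$
for all $k$. These bounds hold at time zero. If they hold up to time $k$, then (3) and (17) give the last two at time $k+1$. Lemma 1 and (22) give
$$|e(k+1)|\le4^m+3K^{-m}Y^p/a\le Y.$$
In particular, $|e|^p\le Y^{p-1}|e|$. For $p=1$, this last inequality holds without any restriction on the data.

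#### A.2.2 Convergence

With $r=\|x(0)\|$, Lemma 1 also gives
$$|e(k)|\le2^m\|w\|_\infty+2^mr\,\mathbf 1_{\{k\le m\}}+\sum_{j>Km}|c_j^{a+m}|\,|x_1(k-j)|.$$
Substitute (18), (19) and $|e|^p\le Y^{p-1}|e|$. The result has the form
$$|e|\le\alpha*|e|+c\|w\|_\infty+r\nu,$$
where $\alpha$, $c$ and $\nu$ do not depend on the data, $\nu(k)\to0$ and $\alpha(0)=0$. By (22),
$$\sum_j\alpha(j)\le K^{-m}\cdot\frac1a\cdot2Y^{p-1}\le\frac13.$$
Thus (14) gives an estimate of the form (4) for $e$. Equations (19), (18), $x_2=x_1-e$ and $x_4(k+1)=w_2(k)$ extend it to the whole state. ∎

### A.3 Proof of Theorem 3

Fix $b>d$ and $M\ge1$. Choose $k_0\ge0$ such that $\beta(0,k)+d\le b$ for $k\ge k_0$, and put $T=k_0+M$.

For $h\in[-1,1]^M$, take $x(0)=0$ and $w(k)=0$ for $k<T$. Use the reference $x_r(T+1-j)=h_j$ for $j=1,\dots,M$, and $x_r=0$ at all other times. The map $S(h)=(\xi(T),x(T))\in\mathbb R^{N+1}$ is continuous.

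The states up to time $k_0$ do not depend on $h$. By (5) and causality, $|x(k)-x_r(k)|\le b$ for $k_0<k\le T$. Hence (15) satisfies
$$\|g(h)-H_Mh-g^0\|\le b\tag{23}$$
for a fixed $g^0$.

Given $q\in\mathbb R^M$, take $w(T+i-1)=q_i-g_i(h)$ for $i=1,\dots,M$, and $w=0$ afterwards. By (16) and induction, $e(T+i)=q_i-P_i(S(h),q_1,\dots,q_{i-1})$ for some functions $P_i$. Thus (5) gives
$$|q_i-P_i(S(h),q_1,\dots,q_{i-1})|\le b+\gamma(\|q-g(h)\|).\tag{24}$$

#### A.3.1 Positivity of the offset

Take $M=N+2$ and $r_M=L^{-M}$. Going backwards, choose $r_{i-1}\in(0,r_i]$ with $\gamma(3r_{i-1})\le r_i$ for $i=M,\dots,2$. The number $r_1$ depends only on $a$, $N$ and $\gamma$. We claim that $d\ge r_1/4$.

Otherwise, choose $b\in(d,r_1/4)$. By Lemma 2, the set
$$\Big\{h:\ \max_i\,|(H_Mh)_i|/r_i=1\Big\}$$
lies in the cube and is the unit sphere of a norm on $\mathbb R^{N+2}$. The Borsuk–Ulam theorem states that a continuous map from such a sphere to $\mathbb R^{N+1}$ identifies two antipodal points. Hence $S(h)=S(-h)$ for some $h$ in this set.

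Let $D=g(h)-g(-h)$, and choose $i$ with $|(H_Mh)_i|=r_i$. By (23),
$$|D_i|\ge2r_i-2b,\qquad|D_l|\le2r_l+2b\le3r_{i-1}\quad(l<i).$$

Apply (24) first to $h$ with $q=g(h)$. Apply it again to $-h$, with $q_l=g_l(h)$ for $l<i$ and $q_l=g_l(-h)$ for $l\ge i$. The value of $P_i$ is the same in both cases. The gain term is zero in the first case and at most $r_i$ in the second. Therefore $|D_i|\le2b+r_i$. It follows that $r_i\le4b<r_1$, a contradiction.

#### A.3.2 The dimension bound

By part (i), $d>0$. For $b\in(d,1)$, (23) and (24) allow us to apply Lemma 4 with $A=1$, $E=b+\gamma(b)$ and $n=N+1$. Let $b\downarrow d$, and put $\ell=-\ln(d+\gamma(d))\ge2C_a$. For every $M\ge1$,
$$(N+1)\ln(1/d)\ge M\ell-C_aM^2 .$$
Take $M=\lfloor\ell/(2C_a)\rfloor\ge\ell/(4C_a)$. The right side is then at least $\ell^2/(8C_a)$. ∎

### A.4 Proof of Theorem 4

The predictors $\hat y_1,\dots,\hat y_m$ share one window, which gives the dimension bound. Put $b=\|w\|_\infty$ and $r=|x(0)|=|e(0)|$. We have $e(k+1)=\zeta(k)-\tilde y_m(k)$. By (10),
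$$|\tilde y_m-\tilde y_J|\le\sum_{j>J}4K^{1-j}\le5K^{-J},\qquad1\le J\le m.\tag{25}$$
Lemma 1 and (25) with $J=1$ give
$$|x(k)|\le1+\frac5K+2b+r\mathbf 1_{\{k\le1\}}+\sum_{j>K}|c_j^{a+1}|\,|x(k-j)| .$$
The kernel has sum at most $1/K\le1/16$. By (14),
$$|x(k)|\le\tfrac32+3b+r\nu(k)\tag{26}$$
for a fixed sequence $\nu(k)\to0$. Inserting (26) in Lemma 1 gives a time $k_*(r)\ge m$, independent of $w$ and $x_r$, such that
$$|\zeta(k)-\hat y_j(k)|\le2^jb+\big(\tfrac74+3b\big)K^{-j},\qquad k\ge k_*(r),\quad1\le j\le m.\tag{27}$$

Fix $k\ge k_*(r)$. If $b>1/(2K)$, then (25) and (27) with index one give $|e(k+1)|\le16b\le\gamma(b)$.

Otherwise, let $J\ge1$ be the largest $j\le m$ with $(2K)^jb\le1$. For $j\le J$, the right side of (27) is at most $3K^{-j}$. Thus $|\hat y_j-\hat y_{j-1}|\le4K^{1-j}$ for $2\le j\le J$. No clipping occurs up to index $J$, so $\tilde y_J=\hat y_J$.

If $J=m$, then $|e(k+1)|\le3K^{-m}=d$. If $J<m$, then $b>(2K)^{-J-1}$. Since $K\ge(2K)^\theta$, (25) gives
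$$|e(k+1)|\le8K^{-J}\le8Kb^\theta\le\gamma(b).$$

Finally, (26) covers the initial interval. Take $\beta(r,k)=3+r\|\nu\|_\infty$ for $k\le k_*(r)$, and $\beta(r,k)=0$ afterwards. ∎
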